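# ABSENCE OF ZENO BEHAVIOR AND SLIDING FOR A CLASS OF HYBRID PARABOLIC SYSTEMS WITH A REMOTE SENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear self-adjoint parabolic equations whose actuators are switched by a scalar sensor without hysteresis or delay. We assume that the sensor has positive distance from the actuators and does not start at a threshold. We first consider controls that are piecewise the product of a polynomial in time and a spatial profile, subject to a condition on the large zeros of the associated transfer functions. Without any transversality assumption, we prove that every contact with a threshold has finite order. Consequently, the Filippov solution is unique, never slides, switches finitely often, and depends continuously on the data. These properties persist under small $L^2$-perturbations of the control. For the heat equation on a convex domain, with a nonnegative piecewise analytic sensor and semialgebraic control regions in the interior, they hold on an open and dense set of $L^2$-controls. On compact sets of such controls, minimizers exist, and both the relaxation with vanishing constraints and a finite time transformation are exact. The proof rests on a unique continuation theorem for Volterra equations with an ideal relay.

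**Keywords.** Hybrid systems; Implicit switching; Thermostat; Unique continuation; Zeno behavior.

**2020 Mathematics Subject Classification.** 35R70, 49J20, 93C30, 45D05.

## 1. INTRODUCTION

A heater switched by a thermometer is the basic example of a partial differential equation (PDE) with implicit switching. If the switch is ideal, i.e., has neither hysteresis nor delay, the equation depends discontinuously on the state, and it is not clear that it determines a trajectory. Switching times may accumulate (Zeno behavior), the measured value may remain at the threshold (sliding), and solutions may branch.

Optimization methods for such systems depend on this question. Bock et al. [3] replace implicit switches in ordinary differential equations (ODEs) by explicit variables and vanishing constraints (VCs). Hante and Kuchler carry this approach over to parabolic PDEs, by relaxation in [14] and by a time transformation in [13]. They postulate that the sensor crosses every threshold transversally for every control. The finiteness of the number of switches, the well-posedness of the state equation, and the equivalence of their reformulations all rest on this postulate, cf. [13, Lemmas 2.4 and 2.6, Remark 2.5]. Similarly, Barles et al. [2] assume the absence of Zeno behavior in regional control. Such hypotheses concern the unknown trajectories rather than the data.

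For linear ODEs with a relay, the behavior at the threshold is governed by the relative degree. We refer to Johansson et al. [17] for fast switches and to Lootsma et al. [19] for uniqueness in a restricted solution class. Solutions in the sense of Filippov [9] can be non-unique at relative degree three [20]. No finite relative degree $m$ prevents the onset of sliding: the equation $h^{(m)}=(-1)^m\operatorname{sign}h$ has the Filippov solution that equals $-(-t)^m/m!$ for $t<0$ and vanishes afterwards. A delay in the loop removes the difficulty, because the equation can then be solved stepwise [10]. Heat conduction, however, has no delay. For parabolic equations one therefore works with set-valued solutions, as in Glashoff and Sprekels [11] and Seidman [21, 22], or regularizes the switch by hysteresis [12] or by a Lipschitz function [8].

In this work, we show that diffusion across a gap between the actuators and the sensor can take the place of transversality. We require that the initial sensor value is not a threshold and that the control is piecewise of the form $p(t)\xi$, with a polynomial $p$ and a *regular* profile $\xi$. Regularity means that the large zeros of certain transfer functions approach the direction of the negative real axis. Under these conditions, Theorem 4.4 states that no Filippov solution touches a threshold to infinite order. This yields uniqueness, finitely many switches, and continuous dependence, also for all nearby $L^2$-controls and through grazing contacts. Moreover, the number of switches of a hysteretic thermostat stays bounded as its dead band shrinks to zero. In Theorem 5.2, we verify regularity for the heat equation with piecewise analytic data, for all profiles on a box and for a dense set of profiles on a convex domain. To our knowledge, no earlier result excludes Zeno behavior and sliding for an ideal relay with a remote sensor in arbitrary space dimension.

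The proof borrows three ideas. As in the motion planning of Laroche et al. [18], we recover the input from the output by a differential operator of infinite order. The smooth remainder plays the role of Utkin's equivalent control [23]. As in absolute stability theory [7], we then test the sign condition of the relay with an exponential weight. The positivity of the transfer function used in that theory is not available here. Instead, we exploit that the modulus of the transfer function increases from the imaginary axis into the left half-plane. This produces a gain on every dyadic scale, and these gains are not summable.

Our results do not cover a sensor that overlaps the actuators, as in [13, Example 2.7]. They also cannot hold for all controls, since a $C^\infty$ amplitude can produce a contact of infinite order, cf. Remark 4.6.

Section 2 fixes the setting. Section 3 contains the unique continuation theorem. Section 4 derives well-posedness and the exactness of the reformulations, Section 5 treats the heat equation, and Section 6 collects open questions.

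## 2. PROBLEM FORMULATION

Let $\Omega\subset\mathbb R^n$ be a bounded domain and $t_0<t_{\mathrm f}$. We set $H:=L^2(\Omega)$, $Y:=C([t_0,t_{\mathrm f}];H)$, $U:=L^2(t_0,t_{\mathrm f};H)$, and $[D]:=\{1,\dots,D\}$. For $y_0\in H$, $y_{\mathrm d}\in U$, $\gamma_u\ge0$, and $U_{\mathrm{ad}}\subset U$, we consider the problem of [13] with a control constraint,

$$\min_{y\in Y,\ u\in U_{\mathrm{ad}}}\ J(y,u):=\tfrac12\|y-y_{\mathrm d}\|_U^2+\tfrac{\gamma_u}{2}\|u\|_U^2 \tag{2.1a}$$

$$\text{s.t.}\quad y_t(t)=Ay(t)+F_{v(t)}u(t),\quad y(t_0)=y_0,\quad v(t)=R(Sy(t)). \tag{2.1b}$$

**Assumption 2.1.**

(1) $A$ is the Dirichlet realization of $y\mapsto\operatorname{div}(a\nabla y)+by$, where $a\in L^\infty(\Omega;\mathbb R^{n\times n})$ is symmetric and uniformly positive definite and $b\in L^\infty(\Omega)$. Its semigroup is denoted by $(T(t))_{t\ge0}$.

(2) $F_d\in\mathscr L(H,H)$ for $d\in[D]$, and $Sy=\langle\psi,y\rangle_H$ for some $\psi\in H$.

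(3) There are $-\infty=\sigma_0<\sigma_1<\dots<\sigma_D=\infty$ such that $R=d$ on $(\sigma_{d-1},\sigma_d)$. On the set of thresholds $\Sigma:=\{\sigma_1,\dots,\sigma_{D-1}\}$, it holds that $R(\sigma_d)\in\{d,d+1\}$.

(4) The sensor is *remote*: there is a closed set $\Omega_{\mathrm c}$ at positive distance from $\operatorname{supp}\psi$ such that $F_d\xi$ vanishes outside $\Omega_{\mathrm c}$ for all $d\in[D]$ and $\xi\in H$.

We use a solution concept that does not exclude any pathology in advance.

**Definition 2.2.** Let $\tau\ge0$. A *$\tau$-solution* for $(y_0,u)\in H\times U$ consists of $y\in Y$ and a measurable $\alpha:[t_0,t_{\mathrm f}]\to[0,1]^D$ with $\sum_d\alpha_d=1$ such that

$$y(t)=T(t-t_0)y_0+\sum_{d=1}^D\int_{t_0}^t\alpha_d(t')\,T(t-t')F_du(t')\,dt', \tag{2.2a}$$

$$\alpha_d(t)=0\quad\text{for a.e. }t\text{ with }Sy(t)\notin[\sigma_{d-1}-\tau,\sigma_d+\tau]. \tag{2.2b}$$

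A $0$-solution is called a *Filippov solution*.

Every mild solution of (2.1b) is a Filippov solution. For $\tau=0$, system (2.2) is also the relaxed outer convexification with VCs of [3, 14]. The case $\tau>0$ includes switches with hysteresis.

For $\eta\in(0,\pi)$ and $r>0$, we write $\mathscr C(\eta,r):=\{s\in\mathbb C: |s|>r,\ |\arg s|<\pi-\eta\}$. A function is *sectorially zero-free* if for every $\eta$ it has no zeros in $\mathscr C(\eta,r)$ for some $r$.

**Definition 2.3.** A profile $\xi\in H$ is *regular* if each transfer function

$$G_{d,\xi}(s):=S(s-A)^{-1}(F_{d+1}-F_d)\xi,\qquad d\in[D-1],$$

is sectorially zero-free or vanishes identically. A control $u\in U$ is *elementary* if $[t_0,t_{\mathrm f}]$ splits into finitely many intervals on each of which $u(t)=p(t)\xi$ with a real polynomial $p$ and a regular profile $\xi$. Both $p$ and $\xi$ may depend on the interval.

Regularity is a property of the linear open-loop system alone. We will verify it in the following example. We call a function *piecewise analytic* if it is a finite sum of terms $\chi_M\varphi$, where $\chi_M$ is the characteristic function of a bounded semialgebraic set $M$ and $\varphi$ is real analytic near $\overline M$.

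**Example 2.4.** Let $\Omega$ be convex, $A=\Delta$, and $F_d\xi=\chi_{\Omega_d}\xi$ with semialgebraic, possibly empty, sets $\Omega_d$. Let $\psi\ge0$ be piecewise analytic, and let $\operatorname{supp}\psi$ and $\bigcup_d\overline{\Omega_d}$ be disjoint subsets of $\Omega$. The on-off thermostat corresponds to $D=2$, $\Omega_2=\emptyset$, and $u\equiv1$.

Throughout, $c,C>0$ denote constants that may change from line to line, and $\sqrt s$ is the principal root. We write $\hat f(s):=\int_{\mathbb R}e^{-st}f(t)\,dt$, so that $\hat f(i\omega)$ is the Fourier transform. A smooth function is *flat* at a point if it vanishes there with all its derivatives.

## 3. UNIQUE CONTINUATION FOR THE RELAY EQUATION

Near a threshold, the sensor signal solves a scalar Volterra equation, which we study in this section. We call $k$ a *spectral kernel* if $k(t)=0$ for $t\le0$ and

$$k(t)=\int_{[1,\infty)}e^{-\lambda t}\,d\rho(\lambda),\qquad t>0,$$

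for a finite real measure $\rho$. Then $k\in L^1(\mathbb R)$, and $\hat k$ extends to $G(s):=\int(s+\lambda)^{-1}d\rho(\lambda)$.

**Assumption 3.1.** The function $k$ is a spectral kernel with $|k(t)|\le Ce^{-c/t}$ for $t>0$, and $G$ is sectorially zero-free.

This assumption is in force throughout the section. The terms that do not depend on recent switches belong to the following class.

**Definition 3.2.** A *quasi-polynomial* is a real function $q$ with $P(\partial_t)q=0$ for a real polynomial $P\neq0$. We denote by $\mathscr A$ the set of germs at $t=0$ of smooth real functions $h_0$ that satisfy

$$P(\partial_t)h_0(t)=\int_{[1,\infty)}e^{-\lambda t}\,d\rho_0(\lambda) \tag{3.1}$$

for a real polynomial $P\ne0$ and a real measure $\rho_0$ with $\int e^{c\lambda}d|\rho_0|<\infty$ for some $c>0$.

The set $\mathscr A$ is a vector space of analytic germs and contains every quasi-polynomial $q$. For a spectral kernel $k_0$, a bounded function $w$, and $0<\ell'<\ell$, it also contains

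$$k_0(t+\ell),\qquad\int_{-\ell}^{-\ell'}k_0(t-t')w(t')\,dt',\qquad\int_{-\ell}^tk_0(t-t')q(t')\,dt'. \tag{3.2}$$

For the last function, write it as $\int_0^{t+\ell}k_0(t')q(t-t')\,dt'$. An operator $P(\partial_t)$ that annihilates $q$ maps it to a linear combination of derivatives of $k_0(t+\ell)$.

Let $h_0\in\mathscr A$, let $q$ be a quasi-polynomial, and let $\alpha:[-\ell,0]\to[0,1]$ be measurable. The *relay equation* reads

$$h=h_0+k*w\ \text{ near }t=0,\qquad w:=q\,\alpha\,\chi_{[-\ell,0]}, \tag{3.3a}$$

$$\alpha(t)=1\text{ if }h(t)>0,\qquad\alpha(t)=0\text{ if }h(t)<0,\qquad\text{for a.e. }t<0\text{ near }0. \tag{3.3b}$$

Our aim is to show that a solution that is flat at $0$ vanishes on a left neighborhood of $0$.

### 3.1. A local inverse of the transfer function

We begin with the behavior of $G$ at infinity.

**Lemma 3.3.** *There is $\delta>0$ such that, uniformly as $s\to\infty$ in each $\mathscr C(\eta,r)$,*

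$$\log|G(s)|=-\delta\operatorname{Re}\sqrt s+o(\sqrt{|s|}),\qquad\frac{G'(s)}{G(s)}=-\frac{\delta+o(1)}{2\sqrt s}. \tag{3.4}$$

*Proof.* Since $|z^2+\lambda|\ge(\operatorname{Re}z)^2$, the function $G(z^2)$ is bounded on $\operatorname{Re}z>1$. By the theorem of Ahlfors and Heins [1], a nonzero bounded holomorphic function on this half-plane has the form $e^{-\delta z}M(z)$, where $\delta\ge0$, $M$ is bounded, and $\log|M(1+re^{i\gamma})|=o(r)$ for almost every $\gamma\in(-\frac\pi2,\frac\pi2)$.

The function $X:=\log\sup|M|-\log|M|$ is nonnegative. It is harmonic for large $|z|$ in every sector $|\arg z|<\frac\pi2-\eta$. Harnack's inequality on dyadic annuli gives $X=o(|z|)$ in every such sector, and the interior gradient estimate gives $|M'/M|=|\nabla X|=o(1)$. This proves (3.4). Finally, $|G(s)|\le C\int_0^\infty e^{-st-c/t}dt\le Ce^{-c\sqrt s}$ for real $s\ge1$, whence $\delta>0$. □

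By (3.4), $\frac{d}{d\omega}\log|G(i\omega)|=-(\delta+o(1))/(2\sqrt{2\omega})$ as $\omega\to\infty$. For a sufficiently large $\omega_0$, the weight $W(\omega):=1/|G(i\max\{|\omega|,\omega_0\})|$ is therefore nondecreasing in $|\omega|$ and satisfies

$$\log W(\omega)=(\delta+o(1))\sqrt{|\omega|/2},\qquad W(\omega+\omega')\le W(\omega)e^{C\sqrt{|\omega'|}},\qquad|G(i\omega)|\le\frac{C}{W(\omega)}. \tag{3.5}$$

In particular, $k*w$ is smooth on $\mathbb R$. From now on we fix

$$\varepsilon:=\delta/4000.$$

Next, we approximate $1/G$ by an entire function, using a classical Cauchy integral construction.

**Lemma 3.4.** *There are a set $\mathscr C=\mathscr C(\eta,r)$ with $\eta<\pi/4$ and an entire function $E$, real on $\mathbb R$, such that*

$$|E(s)-1/G(s)|\le Ce^{\varepsilon\sqrt{|s|}}\ \text{ on }\mathscr C,\qquad|E(s)|\le Ce^{\varepsilon\sqrt{|s|}}\ \text{ on }\mathbb C\setminus\mathscr C. \tag{3.6}$$

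*Proof.* Choose $\eta<\pi/4$ with $\delta\sin\frac\eta2<\varepsilon\cos\frac\eta2$. Choose $r$ such that $G$ has no zeros in $\mathscr C(\eta/2,r/2)$ and $\cos(\varepsilon\sqrt r)\neq0$. Then $\varphi(s):=1/(G(s)\cos(\varepsilon\sqrt s))$ is holomorphic in a neighborhood of fixed width of $\partial\mathscr C$, and it is $O(e^{-c\sqrt{|s|}})$ there by (3.4). Orient $\partial\mathscr C$ with $\mathscr C$ on its left and put

$$\Phi(s):=\frac1{2\pi i}\int_{\partial\mathscr C}\frac{\varphi(s')}{s'-s}\,ds'.$$

The contour can be pushed locally by a fixed distance to either side. Hence $\Phi$ is bounded and extends holomorphically across the contour from both sides. The inner extension exceeds the outer one by $\varphi$.

The function $\cos(\varepsilon\sqrt s)$ is entire with modulus at most $e^{\varepsilon\sqrt{|s|}}$. Thus $E:=\chi_{\mathscr C}/G-\cos(\varepsilon\sqrt s)\,\Phi$ extends to an entire function that satisfies (3.6). The construction is symmetric under complex conjugation. □

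By (3.5) and (3.6),

$$|E(i\omega)|\le CW(\omega),\qquad|1-E(i\omega)G(i\omega)|\le Ce^{-c\sqrt{|\omega|}},\qquad|E(i\omega)|\ge\tfrac12W(\omega), \tag{3.7}$$

where the last inequality holds for large $|\omega|$. Since $|E(s)|\le Ce^{C\sqrt{|s|}}$, the Taylor coefficients of $E$ obey $|E_j|\le C^{j+1}(j!)^{-2}$. Hence $E(\partial_t):=\sum_jE_j\partial_t^j$ maps analytic functions to analytic functions.

Let $\mathscr G$ be the set of compactly supported real functions $\varphi$ with $\|\varphi^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$ for all $j$. This Gevrey class contains cutoff functions and mollifiers, it is stable under multiplication by analytic functions, and its elements satisfy $|\hat\varphi(i\omega)|\le Ce^{-c|\omega|^{2/3}}$, cf. [16, Sections 1.3 and 8.4]. For $\varphi\in\mathscr G$, the series $E(-\partial_t)\varphi$ converges uniformly and is supported in $\operatorname{supp}\varphi$. In this sense, $E(\partial_t)$ is a local operator.

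We will also need a quantitative form of flatness.

**Lemma 3.5.** *Let $\varphi$ be the sum of a function that is analytic near $[-t_1,0]$ and a function whose Fourier transform is $O(e^{-\gamma'\sqrt{|\omega|}})$. If $\varphi$ is flat at $0$ and $0<\gamma<\gamma'$, then $\int_{-t_1}^0e^{\lambda t}|\varphi(t)|\,dt\le Ce^{-\gamma\sqrt\lambda}$ for $\lambda\ge1$.*

*Proof.* Since $\sup_{x\ge0}x^{2j}e^{-\gamma x}=(2j/(e\gamma))^{2j}$, we have $|\varphi^{(j)}|\le C(2j/(e\gamma))^{2j}$ on $[-t_1,0]$, with $C$ independent of $j$. By Taylor's formula, the integral is at most $C(2j/(e\gamma\sqrt\lambda))^{2j}$. Take $j=\lfloor\gamma\sqrt\lambda/2\rfloor$. □

### 3.2. The equivalent control

We argue by contradiction. Up to Theorem 3.9, we suppose:

**(F)** The function $h$ solves (3.3), is flat at $0$, and does not vanish identically on any left neighborhood of $0$.

Under (F), $h$ does not agree with an element of $\mathscr A$ on any left neighborhood of $0$. In particular, $q\not\equiv0$. By (3.2), we may decrease $\ell$ and absorb the resulting term into $h_0$. After replacing $(k,q)$ by $(-k,-q)$ if necessary, we may thus assume $q>0$ on $[-\ell,0)$, so that $0\le w\le q$ there.

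Choose $\ell_0<\ell/2$ such that $h_0$ is analytic near $[-2\ell_0,2\ell_0]$ and (3.3) holds on this interval. Take $\varphi_0\in\mathscr G$ with support in $(-2\ell_0,2\ell_0)$ and $\varphi_0=1$ on $[-\ell_0,\ell_0]$, and set $f_0:=\varphi_0h$. By (3.5) and Young's convolution inequality,

$$W(\omega)\hat f_0(i\omega)\in L^2(\mathbb R)\cap L^\infty(\mathbb R). \tag{3.8}$$

Thus $\hat g_0(i\omega):=E(i\omega)\hat f_0(i\omega)$ defines a real function $g_0\in L^2(\mathbb R)$. Parseval's identity gives

$$\int g_0\,\varphi\,dt=\int f_0\,E(-\partial_t)\varphi\,dt,\qquad\varphi\in\mathscr G.$$

It follows that $g_0$ has compact support. For $\varphi$ supported in $(-\ell_0,\ell_0)$, we may replace $f_0$ by $h_0+k*w$ on the right. This yields

$$g_0=w-\theta\ \text{ a.e. on }(-\ell_0,\ell_0),\qquad\theta:=\theta_0-E(\partial_t)h_0,\qquad\hat\theta_0:=(1-EG)\hat w\ \text{ on }i\mathbb R. \tag{3.9}$$

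We call $\theta$ the *equivalent control*. By (3.7), it has the form required in Lemma 3.5.

We now discard the future and define

$$f:=f_0\chi_{(-\infty,0]},\qquad g:=g_0\chi_{(-\infty,0]},\qquad I(\kappa):=\int_{-\infty}^0e^{\kappa t}|f(t)|\,dt.$$

From Lemma 3.5, (3.8), and $0\in\operatorname{supp}f$, we obtain

$$I(\kappa)\le Ce^{-\delta\sqrt\kappa/2},\qquad\lim_{\kappa\to\infty}\kappa^{-1}\log I(\kappa)=0. \tag{3.10}$$

Although $E(\partial_t)$ has infinite order, the truncation creates no boundary term.

**Lemma 3.6.** *The entire functions $\hat f$ and $\hat g$ satisfy $\hat g=E\hat f$.*

*Proof.* Fix $\lambda>0$. With the entire function $Q(s):=(E(s)-E(-\lambda))/(s+\lambda)$, put

$$Z(\zeta):=\frac1{2\pi}\int_{\mathbb R}Q(i\zeta\omega)\hat f_0(i\omega)\,d\omega.$$

Every $\varphi\in L^2(\mathbb R)$ satisfies $\int_{-\infty}^0e^{\lambda t}\varphi\,dt=\frac1{2\pi}\int\hat\varphi(i\omega)(\lambda+i\omega)^{-1}d\omega$. Hence $Z(1)=\hat g(-\lambda)-E(-\lambda)\hat f(-\lambda)$.

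By (3.4) and (3.6), locally uniformly in $\zeta\in\mathbb C$ as $|\omega|\to\infty$,

$$\log|Q(i\zeta\omega)|\le\Big(\max\big\{\varepsilon\sqrt{|\zeta|},\ \delta\operatorname{Re}\sqrt{i\zeta},\ \delta\operatorname{Re}\sqrt{-i\zeta}\big\}+o(1)\Big)\sqrt{|\omega|}.$$

The maximum is continuous in $\zeta$ and equals $\delta\sqrt{\zeta/2}$ for $\zeta\ge0$. By (3.5) and (3.8), $Z$ is therefore holomorphic in a neighborhood of $[0,1)$. Since $Z^{(j)}(0)=Q^{(j)}(0)f_0^{(j)}(0)=0$ for all $j$, it vanishes on $[0,1)$.

For $\zeta\in[\frac12,1]$, (3.7) and the monotonicity of $W$ give $|Q(i\zeta\omega)|\le CW(\omega)/(1+|\omega|)$. By (3.8) and dominated convergence, $Z(1)=0$. As $\lambda>0$ was arbitrary, the identity theorem finishes the proof. □

The next lemma shows that the equivalent control stays strictly between the two relay values. This turns the relay law into a coercive inequality.

**Lemma 3.7.** *There is $m\in\mathbb N_0$ such that $g(t)f(t)\ge c|t|^m|f(t)|$ for a.e. $t<0$ near $0$.*

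*Proof.* We treat both relay values at once and set

$$w_+:=w,\qquad w_-:=(q-w)\chi_{[-\ell,0]},\qquad\theta_+:=\theta,\qquad\theta_-:=q-\theta.$$

By (3.2), there are $h_\pm\in\mathscr A$ with $h=h_\pm\pm k*w_\pm$ for $t\le0$ near $0$. By (F) and (3.2), neither of the nonnegative functions $w_\pm$ vanishes a.e. on a left neighborhood of $0$. Hence $V_\pm(\lambda):=\int e^{\lambda t}w_\pm(t)\,dt$ satisfies

$$V_\pm(\lambda)\ge c_\gamma e^{-\gamma\lambda}>0\qquad\text{for all }\gamma>0,\ \lambda\ge1. \tag{3.11}$$

Lemma 3.6, (3.6), and (3.10) give $|\hat g(-\lambda)|\le Ce^{(\varepsilon-\delta/2)\sqrt\lambda}$. With (3.9), we conclude that

$$V_\pm(\lambda)=\int_{-\ell_0}^0e^{\lambda t}\theta_\pm(t)\,dt+O(e^{-c\sqrt\lambda}). \tag{3.12}$$

Suppose that $\theta_\pm$ is flat at $0$ for one of the two signs. Then $V_\pm(\lambda)\le Ce^{-c\sqrt\lambda}$ by Lemma 3.5. Let $P$ and $\rho_0$ belong to $h_\pm$ as in (3.1). For small $t>0$,

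$$P(\partial_t)(h_\pm\pm k*w_\pm)(t)=\int e^{-\lambda t}d\mu(\lambda),\qquad d\mu:=d\rho_0\pm P(-\lambda)V_\pm(\lambda)\,d\rho,$$

and $\int e^{c\sqrt\lambda}d|\mu|<\infty$. The left-hand side is smooth near $0$ and flat at $0$, so all moments of $\mu$ vanish. The function $x\mapsto\int\cos(x\sqrt\lambda)\,d\mu(\lambda)$ is holomorphic in a strip around $\mathbb R$ and flat at $0$. It therefore vanishes, and $\mu=0$ by uniqueness of the Fourier transform.

Now (3.11) shows that $\rho$ inherits a finite exponential moment from $\rho_0$. Then $k|_{(0,\infty)}$ extends analytically across $0$, and the bound $|k(t)|\le Ce^{-c/t}$ forces $k\equiv0$. This contradicts Assumption 3.1.

Thus $\theta_\pm(t)=c_\pm|t|^{m_\pm}(1+O(t))$ as $t\uparrow0$, with $c_\pm\ne0$. By (3.12), $V_\pm(\lambda)\sim c_\pm m_\pm!\,\lambda^{-m_\pm-1}$, and so $c_\pm>0$. Finally, (3.3b) and (3.9) give $gf=\theta_-|f|$ where $h>0$ and $gf=\theta_+|f|$ where $h<0$. Take $m=\max\{m_+,m_-\}$. □

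### 3.3. A weighted estimate

Lemma 3.7 bounds the quantity

$$B(\kappa):=\int_{-\infty}^0e^{\kappa t}g(t)f(t)\,dt$$

from below. We now show that the relation $\hat g=E\hat f$ forces it to be small.

**Lemma 3.8.** *There are $c_1,C>0$ such that, for all large $\kappa$ and all $\omega_*\ge\kappa$,*

$$|B(\kappa)|\le C\omega_*e^{-c_1\kappa/\sqrt{\omega_*}}\,I(\kappa)+Ce^{-c_1\sqrt{\omega_*}}\,I(2\kappa)^{1/2}. \tag{3.13}$$

*Proof.* The entire function $\Psi:=\hat g\hat f=E\hat f^2$ is bounded on $\operatorname{Re}s\le0$. By Parseval's identity,

$$|B(\kappa)|\le\frac1{2\pi}\int_{\mathbb R}|\Psi(-\tfrac\kappa2+i\omega)|\,d\omega. \tag{3.14}$$

Since $\hat f$ and $\hat g$ are bounded on $i\mathbb R$, Lemma 3.6 and (3.7) yield

$$|\Psi(i\omega)|\le C/W(\omega),\qquad|\Psi(-\kappa+i\omega)|\le|E(-\kappa+i\omega)|\,I(\kappa)^2. \tag{3.15}$$

Hirschman's form of the three lines theorem [15], valid for bounded holomorphic functions on a closed strip, states that

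$$\log|\Psi(-\tfrac\kappa2+i\omega)|\le\frac12\int_{\mathbb R}\Big(\log|\Psi(i\omega+i\kappa x)|+\log|\Psi(-\kappa+i\omega+i\kappa x)|\Big)d\nu(x), \tag{3.16}$$

where $d\nu(x):=dx/\cosh(\pi x)$ is a probability measure. We therefore study the even function

$$L_\kappa(\omega):=\log\big(|E(-\kappa+i\omega)|/W(\omega)\big).$$

*Step 1: Pointwise bounds.* Let $|\omega|\ge\kappa$ and $s=-x+i\omega$ with $0\le x\le\kappa$. Then $\operatorname{Re}(1/\sqrt s)\ge2^{-1/4}\cos(3\pi/8)/\sqrt{|\omega|}>0.3/\sqrt{|\omega|}$. For large $\kappa$, integration of the second relation in (3.4) over $x$ gives

$$1/|G(-\kappa+i\omega)|\le W(\omega)e^{-\delta\kappa/(8\sqrt{|\omega|})}.$$

The error term in (3.6) obeys the same bound, by (3.5) and $\kappa/\sqrt{|\omega|}\le\sqrt{|\omega|}$.

For $|\omega|\le\kappa$, we use $\operatorname{Re}\sqrt{-\kappa+i\omega}\le\sqrt{|\omega|/2}$ together with (3.4)–(3.6). This gives $|E(-\kappa+i\omega)|\le W(\omega)e^{o(\sqrt\kappa)}+Ce^{2^{1/4}\varepsilon\sqrt\kappa}$. Altogether, for large $\kappa$,

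$$L_\kappa(\omega)\le\log2-\frac{\delta\kappa}{8\sqrt{|\omega|}}\quad\text{if }|\omega|\ge\kappa,\qquad L_\kappa(\omega)\le2\varepsilon\sqrt\kappa\quad\text{if }|\omega|\le\kappa. \tag{3.17}$$

*Step 2: Averaging.* Let $\omega\ge0$. For $x\in[1,2]$ we have $\kappa\le\omega+\kappa x\le2(\kappa+\omega)$, and $\nu([1,2])>1/40$. Moreover,

$$\nu\{x:|\omega+\kappa x|\le\kappa\}\le2\sqrt{\kappa/(\kappa+\omega)}.$$

This is trivial for $\omega\le3\kappa$ and follows from $1/\cosh(\pi x)\le2e^{-\pi|x|}$ otherwise. By (3.17) and the choice of $\varepsilon$,

$$\int L_\kappa(\omega+\kappa x)\,d\nu(x)\le\log2-\Big(\frac{\delta}{320\sqrt2}-4\varepsilon\Big)\frac{\kappa}{\sqrt{\kappa+\omega}}\le\log2-\frac{\delta\kappa}{1000\sqrt{\kappa+\omega}}.$$

The case $\omega\le0$ is symmetric. Inserting (3.15) into (3.16), we obtain

$$|\Psi(-\tfrac\kappa2+i\omega)|\le C\,I(\kappa)\,e^{-c\kappa/\sqrt{\kappa+|\omega|}},\qquad\omega\in\mathbb R. \tag{3.18}$$

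*Step 3: High frequencies.* Estimate (3.18) with $2\kappa$ in place of $\kappa$ gives $|\Psi(-\kappa+i\omega)|\le CI(2\kappa)$. We insert this and the first bound in (3.15) into (3.16). We have $W\ge W(0)>0$, and $W(\omega+\kappa x)\ge W(\omega)$ on a half-line of $\nu$-measure $\frac12$. Hence

$$|\Psi(-\tfrac\kappa2+i\omega)|\le C\,I(2\kappa)^{1/2}\,W(\omega)^{-1/4}. \tag{3.19}$$

In (3.14), we use (3.18) for $|\omega|\le\omega_*$ and (3.19) for $|\omega|>\omega_*$. With (3.5), this gives (3.13). □

We can now prove the unique continuation theorem.

**Theorem 3.9.** *Let Assumption 3.1 hold, let $h_0\in\mathscr A$, and let $q$ be a quasi-polynomial. If a solution $h$ of (3.3) is flat at $0$, then it vanishes on a left neighborhood of $0$.*

*Proof.* Otherwise, (F) holds. By (3.10), the interval $[-\kappa^{-3},0]$ contributes at most $e\,I(\kappa^3)=o(I(\kappa))$ to $I(\kappa)$. The times outside the neighborhood in Lemma 3.7 contribute $O(e^{-c\kappa})$ to both $I(\kappa)$ and $B(\kappa)$. By (3.10), this is $o(\kappa^{-3m}I(\kappa))$. Hence Lemma 3.7 gives

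$$B(\kappa)\ge c\,\kappa^{-3m}I(\kappa)\qquad\text{for large }\kappa.$$

We apply Lemma 3.8 with $\sqrt{\omega_*}=\gamma\kappa/\log\kappa$, where $\gamma:=c_1/(3m+3)$. The first term in (3.13) is then $O(\kappa^{-3m-1}I(\kappa))$ and can be absorbed. There remains

$$I(\kappa)\le C\kappa^{3m}e^{-c_1\gamma\kappa/\log\kappa}\,I(2\kappa)^{1/2}.$$

Taking logarithms and dividing by $\kappa$, we find for all large $\kappa$ that

$$\frac{\log I(2\kappa)}{2\kappa}-\frac{\log I(\kappa)}{\kappa}\ge\frac{c}{\log\kappa}.$$

We sum over $\kappa=2^j$. The left-hand side telescopes and converges by (3.10), whereas the right-hand side diverges. This is a contradiction. □

## 4. WELL-POSEDNESS AND EXACT REFORMULATIONS

We return to the hybrid system and impose Assumption 2.1 throughout this section. The first lemma shows that a remote sensor produces a smooth signal, however irregular the switching is.

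**Lemma 4.1.** *The kernels $\mathscr K_d(t):=ST(t)F_d$ satisfy $\|\mathscr K_d^{(j)}(t)\|_{H^*}\le C_je^{-c/t}$ on bounded subsets of $(0,\infty)$ for all $j\in\mathbb N_0$. For every $\tau$-solution, $Sy$ is smooth on $(t_0,t_{\mathrm f}]$, and*

$$(Sy)^{(j)}(t)=SA^jT(t-t_0)y_0+\sum_{d=1}^D\int_{t_0}^t\alpha_d(t')\,\mathscr K_d^{(j)}(t-t')u(t')\,dt'. \tag{4.1}$$

*Proof.* The case $j=0$ is the Davies–Gaffney estimate [6], whose proof we recall. Let $\|\xi\|_H=1$, $y(t)=T(t)F_d\xi$, and $\varphi=\gamma\operatorname{dist}(\cdot,\Omega_{\mathrm c})$ with $\gamma>0$. Testing the equation with $e^{2\varphi}y$ gives $\frac d{dt}\|e^\varphi y\|_H^2\le C(1+\gamma^2)\|e^\varphi y\|_H^2$. Hence $|Sy(t)|\le Ce^{-c\gamma+C\gamma^2t}$, and we optimize over $\gamma$.

The spectral theorem gives $|(Sy)^{(j)}(t)|\le C_jt^{-j}$. The Landau–Kolmogorov inequality in the supremum norm on $[t,2t]$ reads

$$t^j\|(Sy)^{(j)}\|\le C_j\|Sy\|^{1/2}\big(\|Sy\|+t^{2j}\|(Sy)^{(2j)}\|\big)^{1/2}.$$

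This proves the bound for all $j$. Thus $\mathscr K_d$ extends smoothly by zero to $t\le0$, and (4.1) follows by differentiation. □

**Lemma 4.2.** *Let $(y_0^i,u^i)\to(y_0,u)$ in $H\times U$ and $\tau_i\to0$, and let $(y^i,\alpha^i)$ be $\tau_i$-solutions for $(y_0^i,u^i)$. Along a subsequence, $\alpha^i\to\alpha$ weakly-$*$ in $L^\infty$, $y^i\to y$ in $Y$, and $Sy^i\to Sy$ in $C^j([t_1,t_{\mathrm f}])$ for all $j$ and all $t_1>t_0$. The limit is a Filippov solution for $(y_0,u)$. Moreover, every pair $(y_0,u)$ has a Filippov solution.*

*Proof.* Pass to a subsequence on which $\alpha^i$ converges weakly-$*$ to some $\alpha$, and define $y$ by (2.2a). The operators $\varphi\mapsto\int(\alpha_d^i-\alpha_d)\varphi\,dt$ from $L^1(t_0,t_{\mathrm f};H)$ to $H$ are uniformly bounded and tend to zero on step functions. Hence they tend to zero uniformly on compact sets.

The functions $\chi_{(t_0,t)}T(t-\cdot)F_du(\cdot)$, $t\in[t_0,t_{\mathrm f}]$, form such a set. This gives $y^i\to y$ in $Y$, and the same argument applies to (4.1). On compact subsets of $\{t:Sy(t)\notin[\sigma_{d-1},\sigma_d]\}$, we have $\alpha^i_d=0$ for large $i$. Thus (2.2b) holds with $\tau=0$.

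For existence, solve the state equation stepwise with the delayed rule $v^i(t)=R(Sy^i(\max\{t-\frac1i,t_0\}))$. By Lemma 4.1, the functions $Sy^i$ are equicontinuous. Hence the $y^i$ are $\tau_i$-solutions for some $\tau_i\to0$. □

**Definition 4.3.** A pair $(y_0,u)\in H\times U$ is *nondegenerate* if $Sy_0\notin\Sigma$ and, for every Filippov solution and every $\sigma\in\Sigma$, the function $Sy-\sigma$ is flat at no point of $(t_0,t_{\mathrm f}]$.

The following theorem is our main result.

**Theorem 4.4.** *Let Assumption 2.1 hold.*

*i) If $Sy_0\notin\Sigma$ and $u$ is elementary, then $(y_0,u)$ is nondegenerate.*

*ii) A nondegenerate pair has exactly one Filippov solution $(y,\alpha)$. The set $\{t:Sy(t)\in\Sigma\}$ is finite, $\alpha$ is binary a.e., and $y$ is the unique mild solution of (2.1b).*

*iii) The nondegenerate pairs form an open subset of $H\times U$. If $(y_0,u)$ is nondegenerate, then every sequence as in Lemma 4.2 converges to $(y,\alpha)$ in $Y\times L^1(t_0,t_{\mathrm f};\mathbb R^D)$.*

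*iv) Every nondegenerate pair has a neighborhood and numbers $\tau>0$ and $N\in\mathbb N$ with the following property. For every $\tau$-solution with data in this neighborhood, $Sy$ takes each value within distance $\tau$ of $\Sigma$ at most $N$ times.*

*Proof.* i) Suppose that $Sy-\sigma_d$ is flat somewhere for a Filippov solution $(y,\alpha)$. The flat points form a closed set, which stays away from $t_0$ because $Sy_0\ne\sigma_d$. Let $t_*$ be its minimum. Choose $\ell>0$ so small that $u(t)=p(t)\xi$ and $\sigma_{d-1}<Sy(t)<\sigma_{d+1}$ on $[t_*-\ell,t_*)$. Then $\alpha_d+\alpha_{d+1}=1$ a.e. on this interval.

Let $\beta:=1+\|b\|_{L^\infty}$. By the spectral theorem, $k_\varphi(t):=e^{-\beta t}ST(t)\varphi$, $t>0$, is a spectral kernel for every $\varphi\in H$. We set

$$h(t):=e^{-\beta t}\big(Sy(t_*+t)-\sigma_d\big),\qquad q(t):=e^{-\beta t}p(t_*+t),\qquad k:=k_{(F_{d+1}-F_d)\xi},$$

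and $w:=q\,\alpha_{d+1}(t_*+\cdot)\,\chi_{[-\ell,0]}$. For $t\in(-\ell,0]$, equation (2.2a) yields

$$h(t)=-\sigma_de^{-\beta t}+e^{\beta\ell}k_{y(t_*-\ell)}(t+\ell)+\int_{-\ell}^tk_{F_d\xi}(t-t')q(t')\,dt'+(k*w)(t).$$

By (3.2), the sum $h_0$ of the first three terms belongs to $\mathscr A$. We continue $h$ to $t>0$ as $h_0+k*w$. Then $h$ solves (3.3) and is flat at $0$.

If $k\equiv0$, then $h$ is analytic and vanishes near $0$. Otherwise, Assumption 3.1 holds by Lemma 4.1 and the regularity of $\xi$, since $\hat k(s)=G_{d,\xi}(s+\beta)$. Then Theorem 3.9 applies. In both cases, $Sy=\sigma_d$ on a left neighborhood of $t_*$, which contradicts the minimality of $t_*$.

ii) For every Filippov solution, the zeros of $Sy-\sigma$ have finite order. Hence they are isolated and finite in number. Between them, (2.2b) forces $\alpha$ to be the unit vector of the mode $R(Sy)$.

Let $(y,\alpha)$ and $(\tilde y,\tilde\alpha)$ be two Filippov solutions, and let $t_*$ be maximal such that they agree a.e. on $[t_0,t_*]$. Suppose that $t_*<t_{\mathrm f}$. If $Sy(t_*)\notin\Sigma$, then both remain in the same mode for a short time. If $Sy(t_*)=\sigma\in\Sigma$, then $t_*>t_0$, and the smooth functions $Sy-\sigma$ and $S\tilde y-\sigma$ have the same nonzero Taylor series at $t_*$. Hence they have the same strict sign immediately after $t_*$. Both cases contradict the maximality of $t_*$.

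iii) and iv) Choose $t_1>t_0$ such that $Sy$ avoids $\Sigma$ on $[t_0,t_1]$. For each $\sigma\in\Sigma$, cover $[t_1,t_{\mathrm f}]$ by finitely many compact intervals, on each of which some derivative $(Sy-\sigma)^{(j)}$ with $j\ge0$ has no zero.

Take any sequence as in Lemma 4.2 and any $\sigma^i\to\sigma$. By uniqueness, the whole sequence converges in the sense of that lemma. Since $\alpha$ is binary,

$$\sum_d\|\alpha_d^i-\alpha_d\|_{L^1}=2\int_{t_0}^{t_{\mathrm f}}(1-\alpha\cdot\alpha^i)\,dt\to0.$$

For large $i$, the function $Sy^i-\sigma^i$ has no zero in $[t_0,t_1]$, and on each of the chosen intervals its $j$-th derivative has no zero. Thus it is nowhere flat, and by Rolle's theorem it has at most $j$ zeros in that interval. Since the sequences were arbitrary, both openness and iv) follow. □

A thermostat with hysteresis that switches at the levels $\sigma_d\pm\tau$ produces a $\tau$-solution. For nondegenerate data, its trajectory therefore converges to that of the ideal switch as $\tau\to0$, and its number of switches remains bounded.

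We turn to the optimal control problem and compare it with two reformulations.

- The *relaxed problem* minimizes $J$ over all $u\in U_{\mathrm{ad}}$ and all Filippov solutions.
- The *switching time problem with $N$ cycles* runs through the modes $1,\dots,D$ exactly $N$ times. Its variables are $u\in U_{\mathrm{ad}}$ and nonnegative phase lengths with sum $t_{\mathrm f}-t_0$. The constraint $Sy\in[\sigma_{d-1},\sigma_d]$ is imposed on every phase of mode $d$ with positive length. This is the time-transformed problem [13, (3.2)] with one major interval, written in the original time.

**Corollary 4.5.** *Let Assumption 2.1 hold and $Sy_0\notin\Sigma$. Let $U_{\mathrm{ad}}\subset U$ be a nonempty compact set of elementary controls or, more generally, of controls $u$ for which $(y_0,u)$ is nondegenerate. Then (2.1) has a global minimizer, and the number of switches is bounded on $U_{\mathrm{ad}}$. The relaxed problem and, for all large $N$, the switching time problem with $N$ cycles have the same admissible pairs $(y,u)$ as (2.1). In particular, every admissible $\alpha$ of the relaxed problem is binary, so that no rounding is needed.*

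*Proof.* By Theorem 4.4, the map $u\mapsto J(y(u),u)$ is continuous and the number of contacts with $\Sigma$ is locally bounded. Compactness gives a minimizer and a uniform bound $N_0$. The claim on the relaxed problem is Theorem 4.4 ii).

Every admissible point of the switching time problem is a Filippov solution and hence solves (2.1b). Conversely, a trajectory with at most $N_0$ switches is represented with $N>N_0$ cycles by giving positive length to at most one phase per cycle. □

**Remark 4.6.** In Theorem 4.4 i), polynomial amplitudes cannot be replaced by $C^\infty$ amplitudes. Let $D=2$, $F_2=0$, $y_0=0$, and $\sigma_1>0$, and let $\xi$ be regular with $G_{1,\xi}\not\equiv0$. Take $\varphi\in\mathscr G$ with support in $(t_0,t_{\mathrm f})$ such that $\varphi\le\sigma_1$, with equality on an interval. By Lemma 3.3, $e^{st_0}\hat\varphi(s)/G_{1,\xi}(s)$ decays faster than any power of $s$ in some right half-plane. Hence $-\hat\varphi/G_{1,\xi}=\hat p$ for a smooth function $p$ that vanishes for $t\le t_0$. For $u=p\xi$, the choice $\alpha_1\equiv1$ gives a Filippov solution with $Sy=\varphi$. This also shows that transversality for all $u\in U$ fails for these systems.

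## 5. APPLICATION TO THE HEAT EQUATION

It remains to exhibit regular profiles in Example 2.4. We first consider the whole space. For $\operatorname{Re}z>0$, the operator $(z^2-\Delta)^{-1}$ on $\mathbb R^n$ has the kernel $\Phi(|x-x'|,z)$, where

$$\Phi(r,z):=(2\pi)^{-n/2}(z/r)^{n/2-1}K_{n/2-1}(rz)$$

and $K_{n/2-1}$ is the modified Bessel function. For a source $\varphi\in L^\infty(\mathbb R^n)$, we define

$$G_0(z^2):=\iint\psi(x)\,\Phi(|x-x'|,z)\,\varphi(x')\,dx\,dx',\qquad\Lambda(r):=\iint_{|x-x'|\le r}\psi(x)\varphi(x')\,dx\,dx'.$$

**Lemma 5.1.** *Let $\psi$ be piecewise analytic. Let $\varphi\in L^\infty(\mathbb R^n)$ be piecewise analytic on every ball and vanish near $\operatorname{supp}\psi$. If $\Lambda\equiv0$, then $G_0\equiv0$. Otherwise, let $\delta:=\min\operatorname{supp}\Lambda>0$. Then there are $c_0\ne0$, $\gamma\in\mathbb R$, and $j\in\mathbb N_0$ such that*

$$G_0(z^2)=c_0z^\gamma(\log|z|)^je^{-\delta z}(1+o(1)), \tag{5.1}$$

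*uniformly as $z\to\infty$ in every sector $|\arg z|\le\frac\pi2-\eta$.*

*Proof.* We have $\Lambda(r)=O(r^n)$, and integration by parts gives

$$G_0(z^2)=-\int_0^\infty\partial_r\Phi(r,z)\,\Lambda(r)\,dr. \tag{5.2}$$

This settles the case $\Lambda\equiv0$.

For bounded $r$, the function $\Lambda$ is a parametric integral of a globally subanalytic function. By [5] and [4, Theorem 1.3], such an integral is a polynomial in globally subanalytic functions and in logarithms of positive such functions. In one variable, these functions have convergent Puiseux expansions. Since $\Lambda$ is bounded near $\delta$ and does not vanish identically on a right neighborhood of $\delta$, it follows that

$$\Lambda(\delta+x)=c'x^{\gamma'}|\log x|^j(1+o(1))\quad\text{as }x\downarrow0,$$

with $c'\ne0$, $\gamma'\ge0$, and $j\in\mathbb N_0$.

The asymptotics of the Bessel function give $-\partial_r\Phi(r,z)=c_n(z/r)^{(n-1)/2}e^{-rz}(1+O(|z|^{-1}))$ with $c_n>0$, uniformly for $r\ge\delta$. We substitute $r=\delta+x/|z|$ in (5.2) and use dominated convergence. This yields (5.1) with $\gamma=\frac{n-1}2-\gamma'-1$. □

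**Theorem 5.2.** *Consider Example 2.4.*

*i) If $\Omega$ is a box, every piecewise analytic profile is regular.*

*ii) For any convex $\Omega$, every piecewise analytic profile outside a union of at most $D-1$ closed hyperplanes of $H$ is regular. For the on-off thermostat, the profile $\xi\equiv1$ is regular.*

*iii) For every $y_0\in H$ with $Sy_0\notin\Sigma$, the controls $u$ for which $(y_0,u)$ is nondegenerate form an open and dense subset of $U$. On this set, the Filippov solution is unique, meets the thresholds finitely often, and depends continuously on $u$.*

*Proof.* Fix $d\in[D-1]$ and a piecewise analytic $\xi$. Put $\xi_d:=\chi_{\Omega_{d+1}}-\chi_{\Omega_d}$ and $\varphi:=\xi_d\xi$. We may assume $\psi\ne0$ and $\xi_d\ne0$ in $H$, since otherwise $G_{d,\xi}\equiv0$.

i) Extend $\varphi$ to $\mathbb R^n$ by repeated odd reflection in the faces of the box. Then $G_{d,\xi}=G_0$, and Lemma 5.1 applies.

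ii) Extend $\varphi$ by zero and set

$$\delta_0:=\operatorname{dist}(\operatorname{supp}\psi,\operatorname{supp}\xi_d),\qquad\delta_\partial:=\min_{x\in\partial\Omega}\big(\operatorname{dist}(x,\operatorname{supp}\psi)+\operatorname{dist}(x,\operatorname{supp}\xi_d)\big).$$

By convexity, no segment between the two supports meets $\partial\Omega$. Hence $\delta_\partial>\delta_0$, and we fix $r_d\in(\delta_0,\delta_\partial)$. The map $\xi\mapsto\Lambda(r_d)$ is a continuous linear functional on $H$. It is positive at $\xi_d$ because $\psi\ge0$, so its kernel is a closed hyperplane. For the on-off thermostat, it is negative at $\xi\equiv1$.

Let $\xi$ lie outside this hyperplane. Then (5.1) holds with $\delta\le r_d<\delta_\partial$. The spectral theorem gives

$$G_{d,\xi}(z^2)-G_0(z^2)=\frac1z\int_0^\infty e^{-zt}\big\langle\psi,\ \cos(t\sqrt{-A})\varphi-\cos(t\sqrt{-\Delta_{\mathbb R^n}})\varphi\big\rangle_H\,dt.$$

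The difference of the two waves has zero initial data in $\Omega$. Its boundary value at $x\in\partial\Omega$ vanishes until the time $\operatorname{dist}(x,\operatorname{supp}\xi_d)$. By finite speed of propagation, applied first to mollifications of $\varphi$, it vanishes on $\operatorname{supp}\psi$ for $t<\delta_\partial$.

The scalar product is bounded in $t$. Hence the right-hand side is $O(e^{-\delta_\partial\operatorname{Re}z})$ for $\operatorname{Re}z\ge1$. Thus $G_{d,\xi}$ also satisfies (5.1) and is sectorially zero-free.

iii) The polynomials outside finitely many closed hyperplanes are dense in $H$, and by ii) we may take them as regular profiles. Step functions in time with such values are elementary and dense in $U$. The claim follows from Theorem 4.4. □

On a box, Corollary 4.5 therefore applies to every nonempty closed bounded set of controls that are piecewise constant on a fixed time grid and take values in a fixed space of piecewise polynomial finite elements on a polyhedral mesh.

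## 6. CONCLUSION

For a remote sensor that does not start at a threshold, and for elementary controls and their small $L^2$-perturbations, we derived the properties that are usually obtained from a transversality postulate: uniqueness, finitely many switches, continuous dependence, and the exactness of the explicit reformulations on compact control sets. For the heat equation of Example 2.4, these controls form an open and dense set. The mechanism is a unique continuation property that fails for a chain of integrators of any finite length.

We do not know whether the condition on the zeros of the transfer function can be dropped, or whether Theorem 4.4 i) extends to all piecewise analytic controls. We also do not claim that a minimizer over the whole space $U$ exists or is nondegenerate. Where a minimizer is nondegenerate, it has finitely many contacts of finite order, which is a natural starting point for a hybrid maximum principle with a remote sensor.
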